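# On the Estimation of Gaussian Expectations and Rare Events by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a scalar factor, Isserlis's estimator of a Gaussian moment tensor is the moment tensor of a random linear combination of the samples. We prove that the conditional law of this combination estimates any fixed Borel set with dimension-free relative error. Given $N$ centered Gaussian samples with unknown covariance, a probability $e^{-s}$ is estimated with relative error $O(s/\sqrt N)$ for $1\le s\le\sqrt N$, and consistently on the logarithmic scale for $1\le s\ll N$. It follows that every integrand with a finite moment of order $q>1$ is estimated with sub-Gaussian deviations, up to confidence $1-e^{-c_qN}$. Bounded posterior expectations require a number of prior samples quadratic, rather than exponential, in the information gain. We give matching lower bounds for these two problems. The upper bounds extend to resampling estimates of the law of a randomly weighted sum, provided the data are linear images of a density with a Lipschitz score and a log-Sobolev inequality.

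## 1. Introduction

This paper identifies a general principle behind the performance of Isserlis's estimator. Al-Ghattas, Chen and Sanz-Alonso [1] showed that it estimates a Gaussian moment tensor of even order $p$ from $N\gg r$ samples, where $r$ is an effective dimension. Sample moments require $N\gg r^{p/2}$. Up to a scalar, their estimator is the moment tensor of
$$
\hat\mu=\mathrm{Law}\Big(\sum_{i=1}^N\theta_iX_i\ \Big|\ X_1,\dots,X_N\Big),
$$
with $\theta$ uniform on the unit sphere. We show that the advantage of $\hat\mu$ over the empirical measure extends from polynomials to arbitrary measurable functions. For an event of probability $e^{-s}$, the empirical measure needs about $e^s$ samples to achieve small relative error, whereas $\hat\mu$ needs about $s^2$. Neither the dimension, the covariance, nor the shape of the event enters the bound. The same inequality holds for sign-flip and permutation resampling over a nonparametric class of smooth log-Sobolev distributions. For non-Gaussian data the target is the law of a normalized sum, not that of one observation.

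The sharp rate for sample moment tensors was obtained in [2]. Nonlinear estimators remove its higher-order term for sub-Gaussian data [21], and attain $\sqrt{r/N}$ under an $L^{2p}$–$L^2$ norm equivalence [19]. Without a model, infinite variance rules out the rate $N^{-1/2}$ [9]. For known transformations of a Gaussian vector with unknown covariance, we obtain $\sqrt{r/N}$ from any $L^q$–$L^2$ equivalence with $q>p$. In the Gaussian model, $\hat\mu$ is the classical Rao–Blackwellized empirical measure [11], so our contribution is its analysis. In contrast with the theory for general smooth functionals of a covariance [14], Gaussian expectations turn out to require no tradeoff between smoothness and dimension.

The consistency of randomization distributions goes back to Hoeffding [12]. In high dimension, bootstrap approximations with absolute error are known for rectangles, under weaker distributional assumptions than ours and restrictions on $\log d$ [7, 16]. Non-asymptotic resampling confidence regions are studied in [3, 17, 23]. The closest predecessor of our main inequality is the sampling theorem of Klartag and Regev [13]. It bounds the relative error made when a subset of the sphere is sampled by a random subspace, in the regime where that error is below one. Its proof relies on spherical harmonics. Our theorem needs no rotation invariance, allows discrete weights, and reaches sets of measure $e^{-cN}$.

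The proof follows Marton's strategy of conditioning on a bad event and coupling [18]. It uses Föllmer's drift [10, 15], coupling by change of measure [4], and a self-normalized martingale inequality [8]. The new observation is that the conditioned sample is an adapted shift of an unconditioned one, and a weighted sum sees only a fraction of order $1/N$ of the energy of this shift.

## 2. Preliminaries

We write $\mu f=\int f\,d\mu$, and $|\cdot|$ for the Euclidean or Frobenius norm. All functions are Borel and are chosen independently of the data. For a tensor $T$ of order $p$, let
$$
\|T\|:=\sup_{|v_1|=\dots=|v_p|=1}\langle T,v_1\otimes\cdots\otimes v_p\rangle,
$$
and let $\|T\|_{\max}$ be its largest entry in absolute value. The effective dimension of a positive semidefinite matrix is $r_2(\Gamma):=\mathrm{Tr}(\Gamma)/\|\Gamma\|$. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants, which may change from line to line. Subscripts $p,q$ indicate dependence on those parameters.

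**Data.** Let $\kappa\ge1$. A random vector $X\in\mathbb R^d$ is *$\kappa$-regular* if $X=BZ$ for a matrix $B\in\mathbb R^{d\times k}$, where $Z$ has density $e^{-V}$, the gradient $\nabla V$ is $1$-Lipschitz, and
$$
\mathrm{Ent}\big(g(Z)^2\big)\le2\kappa\,\mathbb E|\nabla g(Z)|^2\qquad\text{for all smooth }g .
$$
Centered Gaussian vectors are $1$-regular. A density $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ is $(\beta/\alpha)$-regular, by rescaling and the Bakry–Émery criterion. Products preserve $\kappa$ [5, Chapter 5], so the class also contains multimodal laws with $\kappa$ independent of the dimension.

**Weights.** A random unit vector $\theta\in\mathbb R^N$, independent of the data, is *spread* if
$$
\mathbb E\exp\big(N\langle\theta,v\rangle^2/8\big)\le2\qquad\text{for all }|v|=1. \tag{2.1}
$$
We use three examples:

- *Spherical weights* are uniform on the unit sphere.
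- *Independent signs* are uniform on $\{\pm N^{-1/2}\}^N$.
- *Balanced signs*, for even $N$, are independent signs conditioned to sum to zero.

In each case $\mathbb E e^{\lambda\sqrt N\langle\theta,v\rangle}\le e^{\lambda^2}$, and averaging over $\lambda\sim\mathcal N(0,1/4)$ gives (2.1). To check this for balanced signs, pair the indices at random, give each pair opposite random signs, and condition on the pairing.

**Estimator.** Given i.i.d. copies $X_1,\dots,X_N$ of $X$, set
$$
S:=\sum_{i=1}^N\theta_iX_i,\qquad \hat\mu:=\mathrm{Law}(S\mid X_1,\dots,X_N),\qquad \mu:=\mathrm{Law}(S).
$$
Thus $\mathbb E\hat\mu f=\mu f$. The target $\mu$ has the following interpretations.

1. If $X\sim\mathcal N(0,\Sigma)$, then $\mu=\mathcal N(0,\Sigma)$.
2. If $X$ is symmetric and the weights are signs, then $\mu$ is the law of $N^{-1/2}\sum_iX_i$.
3. For balanced signs and any $X$, $\mu$ is the null law of the normalized difference of two half-sample means, and $\hat\mu$ is its permutation distribution.

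Let $\hat\Sigma=N^{-1}\sum_iX_iX_i^\top$. Isserlis's estimator $\hat T_I$ is the moment tensor of $\mathcal N(0,\hat\Sigma)$. For spherical weights, this Gaussian is the conditional law of $|G|S/\sqrt N$, with $G\sim\mathcal N(0,I_N)$ independent. Hence, for even $p$,
$$
\int x^{\otimes p}\,d\hat\mu(x)=\frac{N^{p/2}}{N(N+2)\cdots(N+p-2)}\,\hat T_I. \tag{2.2}
$$
Choosing $\theta$ uniformly among the coordinate vectors gives the empirical measure instead. These weights are not spread when $N$ is large.

## 3. Main results

Subsection 3.1 gives the basic inequality, for bounded functions. We apply it to unbounded integrands in Subsection 3.2, to posterior distributions in Subsection 3.3, and to moment tensors in Subsection 3.4. Throughout, we write
$$
n:=N/\kappa .
$$

### 3.1 Rare events

**Theorem 3.1.** *Let the data be $\kappa$-regular and the weights spread. Let $f:\mathbb R^d\to[0,1]$ with $\mu f>0$, set $s:=\log(e/\mu f)$, and let $t\ge1$.*

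*(i) Upper deviation: with probability at least $1-e^{-t}$,*
$$
\log\frac{\hat\mu f}{\mu f}\le Cs\sqrt{\frac tn}.
$$
*(ii) Lower deviation: if $\max\{s,t\}\le cn$, then with probability at least $1-e^{-t}$,*
$$
\log\frac{\hat\mu f}{\mu f}\ge-Cs\bigg(\sqrt{\frac tn}+\frac sn\bigg).
$$
*Moreover, without restriction on $s$ and $t$, with probability at least $1-2e^{-t}$,*
$$
\Big|\frac{\hat\mu f}{\mu f}-1\Big|\le\exp\big(Cs\sqrt{t/n}\big)-1. \tag{3.1}
$$

The proof rests on the next proposition, which is established in Section 4.

**Proposition 3.2.** *There are universal constants $c_0,C_0>0$ with the following property. Let the data be $\kappa$-regular and the weights spread. Set $R:=c_0n$, let $1\le t\le R/10$, and let $\mathcal A$ be an event determined by the data with $\mathbb P(\mathcal A)\ge e^{-t}$. Then there is a probability space $(\Omega,Q)$ carrying a sample with the conditional law given $\mathcal A$, and random variables $U,J\ge0$, such that*
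$$
\mathbb E_Qe^{U}\le e^t,\qquad \mathbb E_Qe^{J}\le3,\qquad \eta:=C_0\sqrt{\frac{t+\min\{U,R\}}n}\le\frac18 .
$$
*If $\hat\mu$ is computed from this sample, then for every $f:\mathbb R^d\to[0,1]$,*
$$
\mathbb E_Q\big[(\hat\mu f)^{1+\eta}e^{-\eta J}\mathbf 1_{U\le R}\big]\le\mu f\le\mathbb E_Q\big[(\hat\mu f)^{1-\eta}e^{\eta J}\big]+\mathbb E_Q\big[e^{\eta J}\mathbf 1_{U>R}\big]. \tag{3.2}
$$

*Proof of Theorem 3.1.* Write $\delta:=\sqrt{t/n}$. In Proposition 3.2, Jensen's inequality gives $\mathbb E_QU\le t$, so $\mathbb E_Q\eta^2\lesssim\delta^2$.

*(i) Upper deviation.* Since $\log(\hat\mu f/\mu f)\le s$, we may assume $t\le R/10$. Let $y>0$, and suppose that $\mathcal A=\{\hat\mu f>e^y\mu f\}$ has probability at least $e^{-t}$. On this event, $(\hat\mu f)^{1+\eta}\ge e^{y-\eta s}\mu f$. The first inequality in (3.2) and Jensen's inequality give
$$
e^{-y}\ge\mathbb E_Q\big[e^{-\eta(s+J)}\mathbf 1_{U\le R}\big]\ge Q(U\le R)\exp\bigg(-\frac{\mathbb E_Q[\eta(s+J)]}{Q(U\le R)}\bigg).
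$$
Here $Q(U>R)\le t/R\le\min\{1/10,C\delta\}$, and $\mathbb E_Q[\eta(s+J)]\lesssim s\delta$ by Cauchy–Schwarz. Thus $y\lesssim s\delta$, which proves (i).

*(ii) Lower deviation.* Take $c\le c_0/10$, so that $s,t\le R/10$ and $R\ge10$. Let $0<y\le s$, and suppose that $\mathcal A=\{\hat\mu f<e^{-y}\mu f\}$ has probability at least $e^{-t}$. On this event, $(\hat\mu f)^{1-\eta}\le e^{-y+2\eta s}\mu f$. The second inequality in (3.2) and Cauchy–Schwarz yield
$$
1\le e^{-y}\big(\mathbb E_Qe^{4\eta s}\big)^{1/2}\big(\mathbb E_Qe^{2\eta J}\big)^{1/2}+e^s\big(3e^{t-R}\big)^{1/2}.
$$
The last term is at most $\sqrt3\,e^{-0.35R}\le1/R\le\min\{1/10,C\delta\}$. Since $\eta\le1/8$,
$$
\mathbb E_Qe^{2\eta J}\le1+2\,\mathbb E_Q\big[\eta Je^{J/4}\big]\le1+C\delta .
$$
For $0<\lambda\le1$, we have $4\eta s\le\lambda(t+U)+4C_0^2s^2/(\lambda n)$ and $\mathbb E_Qe^{\lambda U}\le e^{\lambda t}$. The choice $\lambda=\min\{1,s/\sqrt{tn}\}$ gives
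$$
\log\mathbb E_Qe^{4\eta s}\lesssim s\delta+s^2/n .
$$
Therefore $y\le C_1s(\delta+s/n)$ for a universal constant $C_1$. If $c$ is small, the value $y=2C_1s(\delta+s/n)$ is at most $s$ and violates this bound. The corresponding event thus has probability less than $e^{-t}$.

Finally, let $c\le1$ be the constant in (ii). If $s\delta\le\sqrt c$, then $s,t\le cn$ and $s/n\le\delta$, so (3.1) follows from (i) and (ii). Otherwise the right side of (3.1) exceeds one for large $C$, and (i) suffices. ∎

**Remark 3.3.** At fixed confidence, the relative error vanishes when $s\ll\sqrt n$, and the error in $\log\mu f$ is $o(s)$ when $s\ll n$. A restriction $s\lesssim N$ is necessary in (ii), because for symmetric data and sign weights $\mathbb P(\hat\mu(A)>0)\le2^N\mu(A)$.

Theorem 3.1 also has a geometric consequence. Take $X\sim\mathcal N(0,I_d)$, and let $f$ be the indicator of a cone. Part (ii) shows that, for $C\le N\le d$, a uniformly random $N$-dimensional subspace meets any given Borel subset of the sphere of measure at least $e^{-cN}$, with probability at least $1-e^{-cN}$.

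**Remark 3.4.** The plug-in law $\mathcal N(0,\hat\Sigma)$ cannot replace $\hat\mu$. If $\Sigma=I_d$ and $d\gg N$, the factor $|G|/\sqrt N$ moves almost all of its mass off the shell $\{\,||x|-\sqrt d|\le2\}$, which carries most of $\mu$.

Nor can sub-Gaussian tails replace regularity. Let $X=\varrho Z$, with $Z\sim\mathcal N(0,I_d)$ and $\varrho$ independent and uniform on $\{1,2\}$. Use independent signs, fix an odd $N$, and let $d\to\infty$. Then $|S|^2/d$ approaches $N^{-1}\sum_i\varrho_i^2$ for every choice of signs. Hence $\hat\mu(|x|^2>5d/2)$ is asymptotically $0$ or $1$, while its mean tends to $1/2$.

As a first application, resampling calibrates confidence regions of any shape, including at very small levels.

**Corollary 3.5.** *Suppose that $X-x_0$ is symmetric and $\kappa$-regular for an unknown $x_0$, and use balanced signs. Let $\phi:\mathbb R^d\to\mathbb R$ be such that $\Phi:=\phi\big(N^{-1/2}\sum_i(X_i-x_0)\big)$ has a continuous distribution. For $\alpha\in(0,1/2]$, set*
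$$
\hat z:=\inf\{z:\hat\mu(\phi>z)\le\alpha\},\qquad s:=\log(e/\alpha),\qquad \varepsilon:=s\sqrt{(s+\log N)/n}.
$$
*If $\varepsilon\le c$, then $|\mathbb P(\Phi>\hat z)-\alpha|\lesssim\varepsilon\alpha$.*

*Proof.* The weights sum to zero, so we may take $x_0=0$. Then $\Phi$ has the law of $\phi$ under $\mu$. For a large constant $K$, and $c\le1/(2K)$, choose $z_\pm$ with $\mu(\phi>z_\pm)=\alpha(1\mp K\varepsilon)$. Apply (3.1) with $t=s+\log N$ to both events. With probability at least $1-4e^{-t}$, we obtain $\hat\mu(\phi>z_+)\le\alpha<\hat\mu(\phi>z_-)$, and hence $z_-\le\hat z\le z_+$. It remains to note that $e^{-t}\le\alpha/N\le\varepsilon\alpha$. ∎

### 3.2 Unbounded integrands

For $f\ge0$, write $u(y):=\mu(f>y)$ and define
$$
\omega_\varepsilon(f):=\int_0^\infty u(y)\bigg[\Big(\frac e{u(y)}\Big)^{\varepsilon}-1\bigg]dy .
$$
Here and below, such integrals are restricted to $\{y:u(y)>0\}$. This quantity depends only on the distribution of $f$ under $\mu$. By convexity, $\omega_\varepsilon(f)/\varepsilon$ is nondecreasing in $\varepsilon$.

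**Theorem 3.6.** *Let the data be $\kappa$-regular and the weights spread, and let $t\ge1$.*

*(i) If $f\ge0$ is $\mu$-integrable, then with probability at least $1-e^{-t}$,*
$$
|\hat\mu f-\mu f|\le\omega_{C\sqrt{t/n}}(f).
$$
*(ii) For the same $f$,*
$$
\mathbb E|\hat\mu f-\mu f|\lesssim\frac1{\sqrt n}\int_0^\infty u(y)\log\frac e{u(y)}\,dy .
$$
*(iii) If $f\in L^q(\mu)$ is real-valued, $q>1$, and $t\le c_qn$, then with probability at least $1-e^{-t}$,*
$$
|\hat\mu f-\mu f|\lesssim_q\|f\|_{L^q(\mu)}\sqrt{t/n}.
$$

*Proof.* Set $s_y:=\log(e/u(y))$ and $D_y:=|\hat\mu(f>y)/u(y)-1|$. Almost surely,
$$
|\hat\mu f-\mu f|\le\int u(y)D_y\,dy .
$$
Define $\gamma_y\ge0$ by $D_y=\exp(s_y\gamma_y/\sqrt n)-1$. By (3.1), $\gamma_y$ is sub-Gaussian with a universal constant. The inequality $e^x-1\le xe^x$ and Cauchy–Schwarz then give
$$
(\mathbb ED_y^m)^{1/m}\le Cs_y\sqrt{m/n}\,\exp(Cms_y^2/n),\qquad m\ge1. \tag{3.3}
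$$
Unbiasedness also gives $\mathbb ED_y\le2$. Together these imply $\mathbb ED_y\lesssim s_y/\sqrt n$, which proves (ii).

For (i), let $x_y:=s_y\sqrt{t/n}$ and $k:=\lfloor\log_2t\rfloor$. Partition the levels $y$ into
$$
I_0=\{x_y\le1\},\qquad I_j=\{2^{j-1}<x_y\le2^j\}\quad(1\le j\le k),\qquad I_*=\{x_y>2^k\}.
$$
On $I_j$, with $0\le j\le k$, take $m=2^{-j}t\ge1$. The right side of (3.3) is then at most $Cx_ye^{Cx_y}$. By the inequalities of Minkowski and Markov, with probability at least $1-e^{-3t}$,
$$
\int_{I_j}u(y)D_y\,dy\le e^{3\cdot2^j}\int_{I_j}u(y)\,Cx_ye^{Cx_y}\,dy\le\int_{I_j}u(y)\,C'x_ye^{C'x_y}\,dy,
$$
where we used $2^j\le1+2x_y$. On $I_*$, use $\mathbb ED_y\le2$ and Markov's inequality. The same conclusion holds there, since $2e^{3t}\le2x_ye^{6x_y}$. The total failure probability is at most $(k+2)e^{-3t}\le e^{-t}$. Part (i) follows from $xe^x\le e^{2x}-1$.

For (iii), treat the positive and negative parts separately, with $t+1$ in place of $t$. We may assume $\|f\|_{L^q(\mu)}=1$, so that $u(y)\le\min\{1,y^{-q}\}$. Let $\beta=(q-1)/(2q)$. For $\varepsilon\le\beta$,
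$$
\omega_\varepsilon(f)\le\frac\varepsilon\beta\,\omega_\beta(f)\le\frac{e\,\varepsilon}\beta\int_0^\infty\min\{1,y^{-(q+1)/2}\}\,dy\lesssim_q\varepsilon .
$$
Now apply (i). ∎

For Gaussian data, part (i) is optimal among all estimators, up to the constant in the subscript.

**Theorem 3.7.** *Let $1\le t\le N$ and $\rho:=\frac12\sqrt{t/N}$. Set $\mu_0=\mathcal N(0,1)$ and $\mu_1=\mathcal N(0,(1-\rho)^{-2})$. Let $f\ge0$ be a nondecreasing function of $|x|$ with $\mu_0(f>0)\le1/2$ and $\mu_1f<\infty$. Then every estimator $\hat m$ based on $N$ samples satisfies*
$$
\max_{j\in\{0,1\}}\mu_j^{\otimes N}\Big(|\hat m-\mu_jf|\ge\omega_{c\sqrt{t/N}}(f)\Big)\ge\frac{e^{-t}}4,
$$
*where $\omega$ is computed under $\mu_0$.*

*Proof.* Let $\bar u(a):=\mu_0(|x|>a)$. The Gaussian hazard rate satisfies $-(\log\bar u)'(a)\ge a$. Also, $a^2\gtrsim\log(e/\bar u(a))$ whenever $\bar u(a)\le1/2$. For such $a$,
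$$
\mu_1(|x|>a)=\bar u((1-\rho)a)\ge\bar u(a)e^{\rho a^2/2}\ge\bar u(a)\big(e/\bar u(a)\big)^{c\rho}. \tag{3.4}
$$
Integrating over the level sets of $f$ gives $\mu_1f-\mu_0f\ge\omega_{c\rho}(f)\ge2\omega_{c\rho/2}(f)$. Moreover,
$$
N\,\mathrm{KL}(\mu_0\|\mu_1)=N\big(-\log(1-\rho)-\rho+\rho^2/2\big)\le2N\rho^2\le t .
$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test between $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$ sum to at least $e^{-t}/2$. Apply this to the test that selects the value $\mu_jf$ nearest to $\hat m$. ∎

**Remark 3.8.** Every distribution on $[0,\infty)$ with at least half of its mass at zero is the law, under $\mu_0$, of a nondecreasing function of $|x|$. For these distributions, subject to the stated integrability, the upper bound valid in all dimensions is therefore already attained in dimension one.

### 3.3 Posterior distributions

In ensemble methods, a Gaussian prior $\mu$ is often available only through samples. Given a likelihood $\ell\ge0$ with $0<\mu\ell<\infty$, define
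$$
\pi g:=\frac{\mu(\ell g)}{\mu\ell},\qquad \hat\pi g:=\frac{\hat\mu(\ell g)}{\hat\mu\ell},
$$
with $\hat\pi:=\hat\mu$ if $\hat\mu\ell=0$.

**Theorem 3.9.** *(i) Let the data be $\kappa$-regular and the weights spread. For every such $\ell$ and every $g:\mathbb R^d\to[0,1]$,*
$$
\mathbb E|\hat\pi g-\pi g|\lesssim\frac{1+\mathrm{KL}(\pi\|\mu)}{\sqrt n}.
$$
*(ii) For all $H\ge2$ and $N\ge1$, there are such functions $\ell,g$ on $\mathbb R$ and two centered Gaussian priors, both with $\mathrm{KL}(\pi\|\mu)\le H$, with the following property. Every estimator of $\pi g$ from $N$ prior samples has expected error at least $c\min\{1,H/\sqrt N\}$ under one of the two priors.*

*Proof.* *(i) Upper bound.* Let $w=\ell/\mu\ell$. Since $\hat\pi g\cdot\hat\mu w=\hat\mu(wg)$,
$$
|\hat\pi g-\pi g|\le|\hat\mu w-1|+|\hat\mu(wg)-\mu(wg)|.
$$
The function $u\log(e/u)$ is increasing on $[0,1]$, and $wg\le w$. Theorem 3.6(ii) therefore bounds both expectations in terms of $u(y)=\mu(w>y)$. By concavity, $u\log(e/u)\le a+u\log(1/a)$ for all $a>0$. Taking $a=(1+y)^{-2}$ gives
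$$
\int_0^\infty u(y)\log\frac e{u(y)}\,dy\le1+2\mu\big(w\log(1+w)\big)\le3+2\,\mathrm{KL}(\pi\|\mu).
$$

*(ii) Lower bound.* Use the priors of Theorem 3.7 with $t=1$. Choose $A=\{|x|>a\}$ with $\mu_0(A)=e^{-H}$, and set
$$
g=\mathbf 1_A,\qquad \ell=\frac{\mathbf 1_A}{\mu_0(A)}+\frac{\mathbf 1_{A^c}}{\mu_0(A^c)} .
$$
Both $A$ and $A^c$ have mass at least $e^{-H}$ under either prior. Each posterior density with respect to its prior is constant on these two sets, and so is at most $e^H$. The posterior odds of $A$ equal $1$ under $\mu_0$. By (3.4), they are at least $e^{cH/\sqrt N}$ under $\mu_1$. The two values of $\pi g$ thus differ by at least $c\min\{1,H/\sqrt N\}$, and the testing argument above applies. ∎

**Remark 3.10.** Reweighting the samples themselves typically requires $N\approx\exp(\mathrm{KL}(\pi\|\mu))$ [6]. Theorem 3.9 replaces this exponential by a square. It counts samples, not evaluations of $\ell$. A draw from $\hat\mu$ costs $O(Nd)$ operations, but we make no claim about the cost of integrating over $\theta$.

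### 3.4 Moment tensors

Let $F:\mathbb R^d\to\mathbb R^{d'}$ be a known map, and set
$$
Y:=F(S),\qquad \Gamma:=\mathbb EYY^\top,\qquad T:=\mathbb EY^{\otimes p},\qquad \hat T:=\int F(x)^{\otimes p}\,d\hat\mu(x).
$$
For centered Gaussian data, $T$ is the moment tensor of $F(X)$, which may be non-Gaussian and heavy-tailed.

**Theorem 3.11.** *Let the data be $\kappa$-regular and the weights spread. Let $p\ge1$ be an integer and $t\ge1$. Assume that $\Gamma$ is finite and nonzero, and that for some $q>p$ and all $v$,*
$$
\|\langle Y,v\rangle\|_{L^q}\le L\,\|\langle Y,v\rangle\|_{L^2}.
$$
*Then each of the following holds with probability at least $1-e^{-t}$.*

*(i) Operator norm bound: if $r_2(\Gamma)+t\le c_{p,q}n$,*
$$
\|\hat T-T\|\lesssim_{p,q}L^p\|\Gamma\|^{p/2}\sqrt{\frac{r_2(\Gamma)+t}n}.
$$
*(ii) Entrywise maximum norm bound: if $\log d'+t\le c_{p,q}n$,*
$$
\|\hat T-T\|_{\max}\lesssim_{p,q}L^p\|\Gamma\|_{\max}^{p/2}\sqrt{\frac{\log d'+t}n}.
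$$

*Proof.* Part (ii) follows from Hölder's inequality, Theorem 3.6(iii) with exponent $q/p$, and a union bound over the entries.

For (i), let $\Xi=\hat T-T$ and $h=r_2(\Gamma)+t\ge2$. Let $G\sim\mathcal N(0,I_{d'})$ be independent of the data. Gaussian concentration gives $\langle G,\Gamma G\rangle\lesssim\|\Gamma\|h$ with probability at least $1-e^{-3h}$. Conditionally on $G$, apply Theorem 3.6(iii) to $\langle F,G\rangle^p$. With joint probability at least $1-2e^{-3h}$,
$$
|\langle\Xi,G^{\otimes p}\rangle|\le\Theta:=C_{p,q}L^p(\|\Gamma\|h)^{p/2}\sqrt{h/n}. \tag{3.5}
$$

Now fix the data. By Banach's theorem on symmetric tensors, $\|\Xi\|=|\langle\Xi,v^{\otimes p}\rangle|$ for some unit vector $v$. Write $G=gv+G_\perp$ and condition on $G_\perp$. If $\Xi\neq0$, then
$$
|\langle\Xi,G^{\otimes p}\rangle|=\|\Xi\|\prod_{j=1}^p|g-z_j|
$$
for some $z_j\in\mathbb C$. Remove from $[-\sqrt h,\sqrt h]$ the intervals of radius $\sqrt h/(2p)$ centered at the points $\mathrm{Re}\,z_j$. What remains has length at least $\sqrt h$, and hence Gaussian measure at least $\sqrt{h/(2\pi)}\,e^{-h/2}\ge e^{-h}$. Thus, conditionally on the data,
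$$
|\langle\Xi,G^{\otimes p}\rangle|\ge\|\Xi\|\big(\sqrt h/(2p)\big)^p
$$
with probability at least $e^{-h}$. Comparing with (3.5), the right side exceeds $\Theta$ with probability at most $2e^{-2h}\le e^{-t}$. ∎

By (2.2), taking $F$ to be the identity recovers, in probability, the operator norm rate of [1] for $N\gtrsim_p r_2(\Sigma)$. In general, only the effective dimension of the output $Y$ enters part (i).

## 4. Proof of Proposition 3.2

Replacing $f$ by $f\circ B$, we may assume $X=Z$. Let $\nu$ be the law of the data matrix in $\mathbb H:=\mathbb R^{N\times k}$, whose rows are the samples. By tensorization and Herbst's argument [5, Chapter 5], every $1$-Lipschitz function $g$ satisfies $\nu e^{\lambda(g-\nu g)}\le e^{\kappa\lambda^2/2}$. Apply Chernoff's bound to $g(x)-g(x')$ under $\nu\otimes\nu$, with $g=\mathrm{dist}(\cdot,A')$. This gives
$$
\nu(A)\,\nu(A')\le\exp\big(-\mathrm{dist}(A,A')^2/(4\kappa)\big). \tag{4.1}
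$$
We first convert this inequality into a coupling.

**Lemma 4.1.** *If $\nu'$ is a probability measure with $\nu'\le e^t\nu$, then there is a coupling of $x\sim\nu'$ and $x'\sim\nu$ such that*
$$
\mathbb E\exp\big(|x-x'|^2/(8\kappa)\big)\le6e^{t/2}.
$$

*Proof.* By Kantorovich duality [22, Theorem 5.10], the minimal cost is the supremum of $\nu'\phi-\nu\psi$ over bounded continuous functions satisfying $\phi(x)-\psi(x')\le\exp(|x-x'|^2/(8\kappa))$. For such functions, (4.1) implies
$$
\nu'(\phi\ge\lambda+h)\,\nu(\psi\le\lambda)\le e^th^{-2},\qquad \lambda\in\mathbb R,\ h>0 .
$$
Write
$$
\nu'\phi-\nu\psi=\int_{\mathbb R}\big[\nu'(\phi>\lambda)+\nu(\psi\le\lambda)-1\big]\,d\lambda .
$$
Let $m'$ be a $\nu'$-median of $\phi$, and let $m$ be a $\nu$-median of $\psi$. At $\lambda=m'-h$, the integrand is at most $\nu(\psi\le\lambda)$. At $\lambda=m+h$, it is at most $\nu'(\phi>\lambda)$. In both cases it is at most $\min\{1,2e^th^{-2}\}$. For $m'<\lambda<m$, it is nonpositive. The integral is therefore at most $4\sqrt{2e^t}\le6e^{t/2}$. ∎

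Next we realize conditioning as an adapted shift of a diffusion. Let $b(x)\in\mathbb H$ have rows $-\frac12\nabla V(x_i)$. This map is $\frac12$-Lipschitz, so the Langevin equation
$$
dY_\tau=b(Y_\tau)\,d\tau+dW_\tau,\qquad 0\le\tau\le1, \tag{4.2}
$$
has unique strong solutions. It preserves $\nu$. For an $\mathbb H$-valued path $a$, write $\|a\|^2=\int_0^1|a_\tau|^2d\tau$.

**Lemma 4.2.** *Let $t\ge1$ and $\nu(\mathcal A)\ge e^{-t}$. There is a filtered probability space $(\Omega,(\mathcal F_\tau),Q)$ carrying a Brownian motion $W$, a solution $Y^0$ of (4.2) with $Y^0_0\sim\nu$, and an adapted absolutely continuous process $\Delta$ with $\Delta_0=0$, such that*
$$
Y^0_1+\Delta_1\sim\nu(\,\cdot\mid\mathcal A),\qquad \mathbb E_Q\exp\Big(\frac{\|\dot\Delta\|^2}{1024\,\kappa}\Big)\le e^t .
$$

*Proof.* Under a measure $P$, let $Y$ be a stationary Langevin process driven by a Brownian motion $\beta$, in the filtration generated by $Y_0$ and $\beta$. Define
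$$
M_\tau:=P(Y_1\in\mathcal A\mid\mathcal F_\tau)/\nu(\mathcal A)\le e^t,\qquad dQ:=M_1\,dP .
$$
Under $Q$, $Y_1$ has law $\nu(\cdot\mid\mathcal A)$, and $M$ is almost surely strictly positive. By martingale representation and Girsanov's theorem [20, Chapter VIII], there is an adapted process $u$ such that $W_\tau:=\beta_\tau-\int_0^\tau u_r\,dr$ is a $Q$-Brownian motion and
$$
\log M_1=\log M_0+\int_0^1\langle u,dW\rangle+\tfrac12\|u\|^2 .
$$
Since $\log M_1\le t$,
$$
e^{\|u\|^2/8}\le e^{t/2}M_0^{-1/2}\exp\Big(-\frac12\int_0^1\langle u,dW\rangle-\frac18\|u\|^2\Big).
$$
The last factor has conditional expectation at most one given $\mathcal F_0$. Also, $\mathbb E_QM_0^{-1/2}=\mathbb E_PM_0^{1/2}\le1$. Hence
$$
\mathbb E_Qe^{\|u\|^2/8}\le e^{t/2}. \tag{4.3}
$$

The law of $Y_0$ under $Q$ is at most $e^t\nu$. Add an independent random variable to $\mathcal F_0$, and use it to couple $Y_0$ with $Y^0_0\sim\nu$ as in Lemma 4.1. Let $Y^0$ solve (4.2) from this initial value, and set $D=Y-Y^0$. Then $\dot D=u+b(Y)-b(Y^0)$, and Grönwall's inequality gives
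$$
\sup_\tau|D_\tau|\le e^{1/2}(|D_0|+\|u\|).
$$
Define $\Delta_\tau:=\tau D_\tau$, so that $Y_1^0+\Delta_1=Y_1$. Since $|\dot\Delta|\le|u|+\frac32|D|$, we have
$$
\|\dot\Delta\|^2\le32\big(|D_0|^2+\|u\|^2\big).
$$
Lemma 4.1, (4.3) and Cauchy–Schwarz yield
$$
\mathbb E_Q\exp\big(\|\dot\Delta\|^2/(512\kappa)\big)\le\sqrt6\,e^{t/2}\le e^{2t}.
$$
Jensen's inequality completes the proof. ∎

*Proof of Proposition 3.2.* Work on the space of Lemma 4.2, with data matrix $Y_1^0+\Delta_1$, and set $U:=\|\dot\Delta\|^2/(1024\kappa)$. Let $\Delta^*$ be $\Delta$ stopped when $\int_0^\tau|\dot\Delta_r|^2dr$ reaches $1024\kappa R$. With $U^*:=\min\{U,R\}$, we have $\|\dot\Delta^*\|^2=1024\kappa U^*$, and $\Delta^*=\Delta$ on $\{U\le R\}$.

Enlarge the space by an independent weight vector $\theta$, included in $\mathcal F_0$. Write $\mathbb E_\theta$ for conditional expectation given the original space. With $S=(Y^0_1+\Delta_1)^\top\theta$, we have $\mathbb E_\theta f(S)=\hat\mu f$.

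*Step 1: projecting the shift.* Define
$$
Y':=Y^0+\theta\theta^\top\Delta^* .
$$
Since $|\theta|=1$,
$$
(Y'_1)^\top\theta=S\qquad\text{on }\{U\le R\}. \tag{4.4}
$$
The process $Y'$ satisfies
$$
dY'=b(Y')\,d\tau+a\,d\tau+dW,\qquad a:=\theta\theta^\top\dot\Delta^*+b(Y^0)-b(Y').
$$
The Lipschitz bound on $b$ and $\Delta_0^*=0$ give $\|a\|\le\frac32\|\theta\theta^\top\dot\Delta^*\|$. In particular, $\|a\|$ is bounded by a deterministic constant. Furthermore,
$$
\|\theta\theta^\top\dot\Delta^*\|^2=\theta^\top K\theta,\qquad K:=\int_0^1\dot\Delta^*_\tau(\dot\Delta^*_\tau)^\top d\tau .
$$
The matrix $K$ is positive semidefinite, is independent of $\theta$, and has trace $1024\kappa U^*$. Let $\xi:=N\theta^\top K\theta/(8\,\mathrm{Tr}K)$, with $\xi=0$ if $K=0$. Diagonalizing $K$ and using convexity and (2.1), we obtain
$$
\mathbb E_\theta e^\xi\le2,\qquad \|a\|^2\le C_2\,\xi\,U^*/n, \tag{4.5}
$$
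where $C_2=18\cdot1024$.

*Step 2: changing the measure.* Set
$$
\mathcal I:=\int_0^1\langle a,dW\rangle,\qquad \Lambda:=\exp\big(-\mathcal I-\|a\|^2/2\big).
$$
By Girsanov's theorem, $\Lambda\,dQ$ is a probability measure that agrees with $Q$ on $\mathcal F_0$. Under it, $W_\tau+\int_0^\tau a_r\,dr$ is a Brownian motion independent of $\mathcal F_0$. Thus $Y'$ is a stationary Langevin process independent of $\theta$ under this measure, and
$$
\mu f=\mathbb E_Q\big[\Lambda f\big((Y_1')^\top\theta\big)\big].
$$
Together with (4.4) and $0\le f\le1$, this gives
$$
\mathbb E_Q[\Lambda f(S)\mathbf 1_{U\le R}]\le\mu f\le\mathbb E_Q[\Lambda f(S)]+\mathbb E_Q[\Lambda\mathbf 1_{U>R}]. \tag{4.6}
$$

*Step 3: bounding the density.* Let $v:=C_2t/n$. By (4.5) and $\mathbb E_QU\le t$, we have $\mathbb E_Q\|a\|^2\le v$. Following [8], average the identity $\mathbb E_Q\exp(\lambda\mathcal I-\lambda^2\|a\|^2/2)=1$ over $\lambda\sim\mathcal N(0,1/v)$. The result is
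$$
\mathbb E_Q\bigg[\sqrt{\frac v{v+\|a\|^2}}\;e^{2\chi}\bigg]=1,\qquad \chi:=\frac{\mathcal I^2}{4(v+\|a\|^2)} .
$$
By Cauchy–Schwarz,
$$
\mathbb E_Qe^\chi\le\Big(\mathbb E_Q\sqrt{1+\|a\|^2/v}\Big)^{1/2}\le2 .
$$
Choose $C_0=3\sqrt{C_2}$ and $c_0=1/(128C_0^2)$, which ensures $\eta\le1/8$. By (4.5), $v+\|a\|^2\le(\eta/3)^2(1+\xi)$. Consequently,
$$
|\mathcal I|\le\frac\eta3(1+\chi+\xi),\qquad \frac{\|a\|^2}2\le\frac\eta3\,\xi .
$$
It follows that
$$
|\log\Lambda|\le\eta\zeta,\qquad \zeta:=\frac{1+\chi+2\xi}3 .
$$
Hölder's inequality gives $\mathbb E_Qe^\zeta\le2e^{1/3}\le3$.

*Step 4: averaging over the weights.* Define $J:=\log\mathbb E_\theta e^\zeta$. Then $J\ge0$ and $\mathbb E_Qe^J\le3$. The exponent $\eta$ does not depend on $\theta$, and $\mathbb E_\theta[f(S)e^\zeta]\le e^J$.

If $\hat\mu f>0$, apply Jensen's inequality to $x^{-\eta}$ and $x^{\eta}$, under the law of $\theta$ reweighted by $f(S)/\hat\mu f$. We obtain
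$$
(\hat\mu f)^{1+\eta}e^{-\eta J}\le\mathbb E_\theta[\Lambda f(S)]\le(\hat\mu f)^{1-\eta}e^{\eta J}.
$$
These inequalities also hold when $\hat\mu f=0$. The case $f\equiv1$ gives $\mathbb E_\theta\Lambda\le e^{\eta J}$. Substituting into (4.6) proves (3.2). ∎
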